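# Random Access Codes at High Rate: Worst-Case Optimality and the Advantage of Randomized Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(L,k)$ random access code (RAC) stores $L$ bits in $k$ bits so that any one of them can be read back with small error. Kondo et al. conjectured that, without shared randomness, a deterministic decoder always attains the optimal worst-case error. We disprove this conjecture. Write $k=L-r$ and $q=2^r-1$. For $L\ge q^2$, we show that the optimal error with a deterministic decoder is exactly $2/(L+\lfloor L/q\rfloor)$. If $r\ge2$, $L\ge q^{40}$ and $L\bmod q\ge2$, a randomized decoder does strictly better. We also prove that every decoder has worst-case error at least $2(1-2^{-r})/L$ in three cases: $r=1$; $L=q$ with $r\ge3$; and $L\ge800q^2$. This value is attained when $q$ divides $L$. In particular, single parity-check codes and Hamming codes of length at least seven are worst-case optimal with no assumption on the decoder.

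## I. Introduction

An $(L,k)$ random access code compresses $L$ bits into $k<L$ bits before it is known which bit will be requested. If the message consists of $k$ qubits, the code is called a QRAC. The notion originates with Wiesner [1] and Ambainis et al. [2]. The entropy bound of [2], [3] is asymptotically tight at every fixed rate, but it does not determine the optimum for given $L$ and $k$.

Kondo et al. [4, Thm. 14] expressed the optimal worst-case error of a classical RAC as

$$
\epsilon^*(L,k)=\min_{\substack{S\subset[0,1]^L\\ |S|=2^k}}\ \max_{b\in\{0,1\}^L}\ \min_{x\in\operatorname{conv}S}\|b-x\|_\infty ,
$$

and solved this problem for $L=2^k-1$. Restricting $S$ to $\{0,1\}^L$ amounts to using a deterministic decoder. We denote the restricted minimum by $\epsilon_{\rm det}(L,k)$. Their Conjecture 20 states that $\epsilon^*=\epsilon_{\rm det}$. Assuming it, they showed that the single parity-check code is an optimal $(L,L-1)$-RAC. This optimality is still stated conditionally in [5].

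Throughout the paper we write

$$
k=L-r,\qquad q=2^r-1,\qquad L=qt+j,\quad 0\le j<q,
$$

where $1\le r<L$. The closest later work is that of Liu [6, Thm. 1], who proved $\epsilon_{\rm det}=2/(L+t)$ when $j=0$. For randomized decoders, that work places the optimum between $1/(L+t)$ and $2/(L+t)$, and notes that the conjecture would close this factor of two. On the quantum side, Suzuki [7] and Kondo et al. [4] constructed $(L,L-1)$-QRACs, which Tan and Jafar [8] proved optimal.

Two questions therefore remain:

1. Can a randomized decoder beat every deterministic one?
2. What is the optimal worst-case error at high rate when all decoders are allowed?

Our contributions are as follows.

1. We disprove the conjecture. For every $r\ge2$ and every $L\ge q^{40}$ with $j\ge2$, we have $\epsilon^*<\epsilon_{\rm det}$ (Theorem 11). For fixed $r$, the difference has order exactly $L^{-2}$ (Corollary 14).
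2. We prove unconditionally that the single parity-check code is worst-case optimal (Theorem 7). The same holds for Hamming codes with $r\ge3$ (Theorem 8).
3. For $L\ge800q^2$, we prove $\epsilon^*\ge2(1-2^{-r})/L$, which is twice the earlier bound and is exact when $j=0$. A slightly weaker bound holds for all $L$ (Theorem 10).
4. We determine $\epsilon_{\rm det}$ for every $L\ge q^2$, with no divisibility condition (Theorem 5).

**Table I.** Worst-case error of $(L,L-r)$-RACs with arbitrary decoders.

| Parameters | Earlier result | This paper |
|---|---|---|
| $r=1$ | $1/L$, conditional [4] | $\epsilon^*=1/L$ |
| $L=q$, $r\ge3$ | $\frac1{L+1}\le\epsilon^*\le\frac2{L+1}$ [6] | $\epsilon^*=\frac2{L+1}$ |
| $j=0$, $L\ge800q^2$ | $\frac1{L+t}\le\epsilon^*\le\frac2{L+t}$ [6] | $\epsilon^*=\frac2{L+t}$ |
| $j\ge2$, $L\ge q^{40}$ | $\epsilon^*=\epsilon_{\rm det}$, conjectured [4] | $\frac2{L+L/q}\le\epsilon^*<\epsilon_{\rm det}=\frac2{L+t}$ |

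We use the geometric viewpoint of [4]. Counting the codewords adjacent to an input, and correcting an input by flipping one or two bits, are ideas from [6]. Combining different codes in different layers of the cube is a standard device for nonlinear perfect codes; see, e.g., [9]. Shared randomness and shared entanglement are excluded throughout.

## II. Definitions

We call elements of $\{0,1\}^L$ *vertices* and add them modulo two. We write $e_i$ for the $i$-th unit vector, $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$.

### A. Random access codes

**Definition 1.** A *decoder* is a list $S$ of $2^k$ points of $[0,1]^L$, one for each message. On message $s\in S$ and query $i$, it answers $1$ with probability $s_i$. It is *deterministic* if all its points are vertices. An *encoder* assigns to each vertex $b$ a probability distribution $\lambda(b)$ on $S$. The *worst-case error* is

$$
\max_{b,i}\ \sum_{s\in S}\lambda_s(b)\,|s_i-b_i| .
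$$

Its minimum is $\epsilon^*(L,k)$, and its minimum over deterministic decoders is $\epsilon_{\rm det}(L,k)$.

### B. Packings

**Definition 2.** Given weights $w_s\ge0$ on $S$ and a vertex $b$, the *load* on coordinate $i$ is $\sum_s w_s|s_i-b_i|$. The weights form a *packing at $b$* if every load is at most one. The *size* of the packing is $\sum_s w_s$.

**Lemma 3.** *A decoder admits an encoder with worst-case error at most $1/K$ if and only if every vertex has a packing of size $K$. Such a packing at $b$ satisfies, for every real $a$,*

$$
w_s\|s-b\|_\infty\le1,\qquad \sum_s w_s\big(a-\|s-b\|_1\big)\ge aK-L. \tag{1}
$$

*Proof.* Put $w=K\lambda(b)$. The first inequality follows from the individual load constraints, and the second from their sum. ∎

Packings can be scaled down, so it suffices to construct packings of size at least $K$.

## III. Optimal Random Access Codes

We first determine the optimum for deterministic decoders. We then prove converse bounds for arbitrary decoders. Finally, we perturb an optimal deterministic decoder to disprove the conjecture.

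### A. Deterministic decoders

Let $F=\mathbb F_2^r$ and $F^*=F\setminus\{0\}$. Split the coordinates into a set $X$ of $qt$ *main* coordinates and a set $Y=\{y_1,\dots,y_j\}$ of *extra* coordinates. Write vertices accordingly as $(x,z)$.

**Definition 4 (Layered code).** For each $\kappa\in\mathbb F_2^2$, choose a labeling $h_\kappa:X\to F^*$ that takes every value $t$ times. Put $H_\kappa x=\sum_{l\in X}x_lh_\kappa(l)$. Let $\kappa(z)=(z_1,\,z_2+\dots+z_j)$, where absent entries are zero. The *layered code* is

$$
\mathcal C=\{(x,z):H_{\kappa(z)}x=0\}.
$$

Every $H_\kappa$ is onto, so $|\mathcal C|=2^k$.

For a vertex $b=(x,z)$, let $h_0,h_1,h_2$ be the labelings indexed by $\kappa(z)$, $\kappa(z)+(1,0)$ and $\kappa(z)+(0,1)$. Let $\sigma_0,\sigma_1,\sigma_2$ be the corresponding values $H_\kappa x$, and put $X_g=h_0^{-1}(g)$. Set $a(y_1)=1$, and $a(y)=2$ for the other extra coordinates.

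Suppose that $b\notin\mathcal C$, that is, $\sigma_0\ne0$. For $i,l\in X$ and $y\in Y$, the definition gives:

- $b+e_l\in\mathcal C$ if and only if $l\in X_{\sigma_0}$;
- $b+e_i+e_l\in\mathcal C$ if and only if $h_0(i)+h_0(l)=\sigma_0$;
- $b+e_y\in\mathcal C$ if and only if $\sigma_{a(y)}=0$;
- $b+e_y+e_l\in\mathcal C$ if and only if $h_{a(y)}(l)=\sigma_{a(y)}$.

Thus the number $N(b)$ of codewords adjacent to $b$ is at least $t$. The $q-1$ classes other than $X_{\sigma_0}$ fall into pairs $X_g,X_{g+\sigma_0}$. We write $Y'=\{y\in Y:b+e_y\notin\mathcal C\}$.

The lower bound in the next theorem is Liu's argument [6], and the case $j=0$ is Liu's construction. The construction for $j>0$ is new.

**Theorem 5.** *We have $\epsilon_{\rm det}(L,L-r)\ge2/(L+t)$, with equality if $j=0$ or $L\ge q^2$.*

*Proof.* Let $S$ consist of vertices. At least $q2^k$ vertices lie outside $S$, and at most $L2^k$ edges leave $S$. Hence some $b\notin S$ has at most $t$ neighbors in $S$. In (1) with $a=2$, only these neighbors contribute positively, and each carries total weight at most one. So $2K-L\le t$.

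For the construction, any labelings will do if $j=0$. Otherwise $t\ge q\ge3$. Choose $h,h':X\to F^*$ so that $(h,h')$ takes every value in $(F^*)^2$ once, and every value $(g,g)$ a further $t-q$ times. Put $h_{00}=h_{11}=h$ and $h_{01}=h_{10}=h'$.

A codeword has packings of every size. For $b\notin\mathcal C$, assign weights in three steps.

1. Give weight one to each adjacent codeword.
2. For each $y\in Y'$ and $g\in F^*\setminus\{\sigma_0\}$, choose $l\in X_g$ with $b+e_y+e_l\in\mathcal C$. Give this codeword weight $1/(q-1)$. Each such class receives the same total load, which is at most one.
3. Let $\gamma_i$ be one minus the current load on $i$, and let $C>0$ be the common sum of the $\gamma_i$ over one of these classes. For each pair of classes, and each $i\in X_g$ and $l\in X_{g+\sigma_0}$, give $b+e_i+e_l$ weight $\gamma_i\gamma_l/C$.

Every load now equals one. The size is $N(b)+(L-N(b))/2\ge(L+t)/2$. ∎

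**Remark 6.** For odd $j$, no linear code attains this value. By Plotkin's averaging argument, a linear code of dimension $L-r$ has a nonzero parity check of weight

$$
d\le\lfloor 2^{r-1}L/q\rfloor=2^{r-1}t+\lfloor j/2\rfloor<(L+t)/2 .
$$

An input that violates this check differs from every codeword on the support of the check. Its error is therefore at least $1/d$ on some coordinate.

### B. Arbitrary decoders

We begin by removing the conjecture from [4, Cors. 22, 23].

**Theorem 7.** *For every $L\ge2$, $\epsilon^*(L,L-1)=1/L$.*

*Proof.* Theorem 5 gives the upper bound. For $L=2$, error below $1/2$ would require a segment to meet all four open quadrants around the center of the square, which is impossible. For $L=3$, we use [4, Thm. 16], which states that $\epsilon^*(2^k-1,k)\ge\frac12-\frac1{2(2^k-1)}$.

Let $L\ge4$, and suppose that a code has error $\epsilon<1/L$. Then

$$
\sum_s\lambda_s(b)\|s-b\|_1\le L\epsilon<1\quad\text{for every }b. \tag{2}
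$$

Call a point and a vertex *close* if their $\ell_1$ distance is below one. By (2), every vertex is close to some point. Two vertices close to the same point are adjacent, so a point is close to at most two vertices. There are $2^{L-1}$ points. Hence each point is close to the two ends of an edge, and these edges form a perfect matching.

Suppose that the edge of $s$ has direction $i$. Let $v$ be an end with $\alpha:=|s_i-v_i|\le1/2$, and put $\rho=\sum_{l\ne i}|s_l-v_l|$ and $\omega(s)=\alpha-\rho$. The other end, which we call the far end, is at distance $1-\omega(s)$. Thus $\omega(s)>0$. A vertex off the edge differs from $v$ in some coordinate $l\ne i$, so its distance from $s$ is at least $\alpha+1-\rho=1+\omega(s)$.

Choose $s$ with the smallest value $\omega$, and let $b$ be its far end. Since $|s_i-b_i|\ge1/2$, we have $\lambda_s(b)\le2\epsilon<1/2$. All other points are at distance at least $1+\omega$ from $b$. The left side of (2) is therefore at least $1+\omega(1-2\lambda_s(b))>1$, a contradiction. ∎

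The next two theorems rest on a common accounting. Fix a packing $w(b)$ of size $K$ at every vertex, and fix $a$ with $R:=aK-L>0$. Define the *supply* from $s$ to $b$ by

$$
G(s,b)=\min\big\{R,\ w_s(b)\,(a-\|s-b\|_1)_+\big\}.
$$

By (1),

$$
\sum_{s}G(s,b)\ge R\quad\text{for every }b. \tag{3}
$$

To bound the supply from one point $s$, fix a nearest vertex $v$ and put $\delta_i=|s_i-v_i|$. Renumber the coordinates, separately for each point, so that $1/2\ge\delta_1\ge\dots\ge\delta_L$. Put $\Delta=\sum_i\delta_i$.

Flipping a nonempty set $J$ of coordinates of $v$ gives a vertex whose $\ell_\infty$ distance from $s$ is $1-\delta_{\max J}$. Its $\ell_1$ distance from $s$ is

$$
d_J=|J|+\Delta-2\sum_{i\in J}\delta_i .
$$

Let $W_l=\sum_{J:\max J=l}(a-d_J)_+$. By (1) and $1/(1-\delta_l)\le1+2\delta_l$,

$$
\sum_{b\ne v}G(s,b)\le\sum_{l=1}^L(1+2\delta_l)W_l. \tag{4}
$$

If some vertices are omitted on the left, the corresponding sets $J$ may be omitted on the right.

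**Theorem 8.** *For $r\ge3$ and $L=2^r-1$, $\epsilon^*(L,L-r)=2/(L+1)$. The Hamming code attains this value.*

*Proof.* Achievability is Theorem 5 with $t=1$ and $j=0$. For the converse, take $a=5/2$ and put $\Psi=L(L+5)/4$. Since $L\ge7$, we have $\Psi\ge3L$.

We claim that the right side of (4) is at most $\Psi$. Given this, (3) yields $R2^L\le2^k(R+\Psi)$. Hence $R\le(L+5)/4$, that is, $K\le(L+1)/2$. This conclusion is trivial if $R\le0$.

To prove the claim, write $\delta=\sum_{m=0}^Lp_m\delta^{(m)}$. Here $\delta^{(m)}$ has $m$ entries $1/2$ followed by zeros, and $p$ is a probability vector. Then $2\delta_l=\sum_{n\ge l}p_n$, and $W_l$ is convex in $\delta$. So the right side of (4) is at most

$$
\sum_{m,n}p_mp_nQ(m,n),\qquad Q(m,n)=T_m(L)+T_m(n),
$$

where

$$
T_m(n)=\sum_{l\le n}W_l(\delta^{(m)})=\sum_{\emptyset\ne J\subset[n]}\Big(\frac{5-m}2-\big|J\setminus[m]\big|\Big)_+ .
$$

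Direct counting gives $T_m(0)=0$ and

$$
T_0(n)=\frac{n(n+5)}4,\quad T_1(n),T_2(n)\le2n+\frac12,\quad T_3(n),T_4(n)\le\frac{15}2,\quad T_m=0\ \ (m\ge5).
$$

In particular, $T_m(n)\le\Psi$ always. It remains to check that $Q(m,n)+Q(n,m)\le2\Psi$ for $m\le n$.

- If $n=0$, equality holds. If $n\ge5$, then $Q(n,m)=0$ and $Q(m,n)\le2\Psi$.
- If $m=0$ and $1\le n\le4$, the sum is $\Psi+T_0(n)+T_n(L)\le\Psi+\max\{2L+4,\,33/2\}\le2\Psi$.
- If $1\le m\le n\le2$, the sum is at most $4L+10\le6L$.
- If $m\ge1$ and $n\in\{3,4\}$, the sum is at most $(2L+9)+15\le6L$. ∎

For general lengths we take $a=2$.

**Lemma 9.** *Let $a=2$ and $\eta=(2\delta_1-\Delta)_+$. Then $\eta\le\Delta$, $(1-\Delta)_++\eta\le1$, and*

$$
(1+2\delta_l)W_l\le(1-\Delta)_++\eta+24\delta_l .
$$

*If $l\ge2$ and the set $\{1,l\}$ is omitted from $W_l$, the term $\eta$ can be dropped.*

*Proof.* The first two claims follow from $\eta\le\delta_1\le\min\{\Delta,1/2\}$. We now bound the terms of $W_l$.

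- The set $\{l\}$ contributes at most $(1-\Delta)_++2\delta_l$.
- For $l\ge2$, the set $\{1,l\}$ contributes at most $\eta+2\delta_l$.
- A set $\{i,l\}$ with $1<i<l$ contributes $(2\delta_i+2\delta_l-\Delta)_+\le2\delta_l$. Since $\Delta\ge i\delta_i$, this vanishes unless $i\le3$. There are at most two such sets.
- For $J=\{i',i,l\}$ with $i'<i<l$, we have $2-d_J\le\delta_{i'}+\delta_i+\delta_l-1\le\delta_l$. Also $2-d_J\le2\delta_i+2\delta_l-\Delta$, so a positive term again needs $i\le3$. There are at most three such sets.
- If $|J|\ge4$, then $d_J\ge|J|/2\ge2$.

Thus $W_l\le A+11\delta_l$, where $A=(1-\Delta)_++\eta$, or $A=(1-\Delta)_+$ if $\{1,l\}$ is omitted. Since $A\le1$ and $\delta_l\le1/2$, we get $(1+2\delta_l)(A+11\delta_l)\le A+24\delta_l$. ∎

**Theorem 10.** *For all $1\le r<L$,*

$$
\epsilon^*(L,L-r)\ge\frac{2}{L+(L+48)/q}.
$$

*If $L\ge800q^2$, then*

$$
\epsilon^*(L,L-r)\ge\frac2{L+L/q}=\frac{2(1-2^{-r})}L,
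$$

*with equality when $q$ divides $L$.*

*Proof.* Take $a=2$, so that $K=(L+R)/2$. We may assume $R>0$. A point with $\Delta\ge2$ supplies nothing. By (4) and Lemma 9, any other point supplies at most $R+L+48$ in total. So $R2^L\le2^k(R+L+48)$, which is the first bound.

For the second bound, Theorem 7 lets us assume $q\ge3$. Suppose that the bound fails. After scaling the packings down, we may take $L/q<R\le L/2$. Then $R>2400$ and $R^2>800L$. Put $\theta=R/(12L)\le1/24$.

Let $Z$ be the set of vertices within $\ell_1$ distance $\theta$ of some point. For each vertex of $Z$, select one such point. The selected points form a list $S_0$ with $|S_0|=|Z|$, and the remaining points form $S_1$. Put $G(s)=\sum_{b\notin Z}G(s,b)$. By (3),

$$
R\,(2^L-|S_0|)\le\sum_sG(s). \tag{5}
$$

*Step 1: points of $S_1$.* We show that

$$
G(s)\le L+\tfrac{11}{12}R+48\le\tfrac32L\qquad(s\in S_1). \tag{6}
$$

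We may assume $\Delta<2$, so the vertices other than $v$ receive at most $L+48$. There are three cases.

- If $\Delta\le\theta$, then $v\in Z$, so $v$ is not counted.
- If $\Delta>\theta$ and $\eta=0$, Lemma 9 gives $G(s)\le R+L(1-\theta)+48$, which is (6).
- If $\Delta>\theta$ and $\eta>0$, then $\delta_1>\theta/2$. Hence $G(s,v)\le2/\delta_1<48L/R\le\frac{11}{12}R$.

*Step 2: points of $S_0$.* Here $v\in Z$ and $\Delta\le\theta$, so $G(s)\le L+24\theta$. Call $u=v+e_1$ the *target* of $s$. Call a vertex *poor* if it lies outside $Z$ and has at most $24$ neighbors in $Z$. We show that $G(s)\le L$ unless the target is poor.

If $u\in Z$, the term $l=1$ of (4) is omitted, so $G(s)\le L-1+24\Delta\le L$. If $u$ has at least $25$ neighbors in $Z$, then at least $24$ sets $\{1,l\}$ are omitted. Lemma 9 then gives

$$
G(s)\le L(1-\Delta)+(L-24)\eta+24\Delta\le L .
$$

*Step 3: poor vertices.* Let $u$ be poor. At most $24$ points of $S_0$ belong to neighbors of $u$. Each supplies at most $(1+\theta)/(1-\theta)\le2$ to $u$. The other points of $S_0$ are at distance at least $2-\theta$ from $u$, so together they supply at most $K\theta\le R/12$.

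By (3), $u$ receives at least $R/2$ from $S_1$. By (6), there are at most $3L|S_1|/R$ poor vertices. Each is the target of at most $24$ points of $S_0$. Therefore

$$
\sum_{s\in S_0}G(s)\le L|S_0|+24\cdot24\theta\cdot\frac{3L|S_1|}R=L|S_0|+144|S_1| .
$$

Combine this with (5), (6) and $48+144\le R/12$. We obtain $R2^L\le(L+R)2^k$, that is, $R\le L/q$. This is a contradiction. The equality statement follows from Theorem 5. ∎

### C. Randomized decoders can be strictly better

**Theorem 11.** *If $r\ge2$, $L\ge q^{40}$ and $j\ge2$, then*

$$
\epsilon^*(L,L-r)\le\frac{2}{L+t+q^{-10}/160}<\frac2{L+t}=\epsilon_{\rm det}(L,L-r).
$$

*In particular, Conjecture 20 of [4] is false. It fails for $(L,k)=(3t+2,3t)$ for all sufficiently large $t$.*

Call a vertex *deficient* if $\sigma_0,\sigma_1,\sigma_2$ are all nonzero. Since $j\ge2$, every other non-codeword has $N(b)\ge t+1$ and can afford a small loss.

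We will move a few codewords slightly along edges of the cube. Moving $c$ toward $c+e_i$ helps the neighbors of $c+e_i$ and harms those of $c$. The directions are chosen so that every deficient vertex gains more than it loses.

**The code.** Write $t=q^3\alpha+\rho$ with $0\le\rho<q^3$, and put $\nu=q\alpha$. Choose the four labelings so that they jointly take every value in $(F^*)^4$ exactly $\alpha$ times, and each value $(g,g,g,g)$ a further $\rho$ times. Any three labelings then take each value in $(F^*)^3$ between $\nu$ and $\nu+q^3$ times. Moreover, $t\ge q^2\nu$ and $q^3\nu\le L\le q^3\nu+q^4$. Put

$$
\xi=\frac1{10q^2},\qquad \phi=\frac1{40q^5},\qquad \Gamma=\frac{\phi}{L}(q-1)q^2\nu^2 .
$$

For $L\ge q^{40}$, these satisfy

$$
\frac{\phi L}{2q^3}\le\Gamma\le\frac{\phi L}{q^3},\qquad \xi\Gamma\ge2\phi^2L=\frac{L}{800q^{10}}. \tag{7}
$$

**The shifts.** To *shift* a codeword $c$ in direction $i\in X$ means to replace $c_i$ by $|c_i-1/L|$. Each codeword is shifted in at most one direction. We continue to name each point by its original codeword.

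For a deficient vertex $b$, we define two quantities.

- The *loss* $\Lambda(b)$ counts the shifted codewords adjacent to $b$. Those whose direction lies in $X_{\sigma_0}$ are counted twice.
- The *gain graph* has vertex set $X$. It contains the edge $\{i,l\}$ if $b+e_i+e_l$ is a codeword shifted in direction $i$ or $l$.

**Lemma 12.** *The shifts can be chosen so that:*

1. *every vertex is adjacent to at most $2\phi L$ shifted codewords;*
2. *every deficient vertex $b$ has $\Lambda(b)\le(1-8\xi)\Gamma$;*
3. *the gain graph of every deficient vertex has a matching of size at least $(1-2\xi)\Gamma$.*

*Proof.* Call $i\in X$ *admissible* for a codeword $c$ if $h_1(i)=\sigma_1(c)$ and $h_2(i)=\sigma_2(c)$. Independently for each codeword, select each admissible direction with probability $\phi/L$, and select no direction with the remaining probability. Every vertex then has at most $\phi L$ shifted neighbors in expectation.

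Fix a deficient vertex $b$. Flipping main coordinates does not change $h_0,h_1,h_2$.

*Expected loss.* A codeword $b+e_l$ has admissible directions only if $h_1(l)\ne\sigma_1$ and $h_2(l)\ne\sigma_2$. At most $(q-1)^2(\nu+q^3)$ elements $l\in X_{\sigma_0}$ satisfy this. Each such codeword has at most $q(\nu+q^3)$ admissible directions, of which at most $\nu+q^3$ lie in $X_{\sigma_0}$. Hence

$$
\mathbb E\Lambda(b)\le\frac\phi L(q-1)^2(q+1)(\nu+q^3)^2=(1-10\xi)\Big(1+\frac{q^3}\nu\Big)^2\Gamma\le(1-9\xi)\Gamma .
$$

*Expected gain.* Choose $l$ with $h_1(l)=\sigma_1$, $h_2(l)=\sigma_2$ and $h_0(l)\ne\sigma_0$. There are at least $(q-1)\nu$ choices. Then choose $i$ with $h_0(i)=\sigma_0+h_0(l)$, for which there are $t\ge q^2\nu$ choices. The vertex $c=b+e_i+e_l$ is a codeword with $\sigma_1(c)=h_1(i)$ and $\sigma_2(c)=h_2(i)$. So $i$ is admissible for $c$, and the gain graph has at least $\Gamma$ edges in expectation.

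Its edges are independent, and each appears with probability at most $2\phi/L$. The expected number of pairs of edges sharing an endpoint is therefore at most

$$
L\binom L2\Big(\frac{2\phi}L\Big)^2\le2\phi^2L\le\xi\Gamma .
$$

Deleting one edge from each such pair leaves a matching. Thus the expected matching number is at least $(1-\xi)\Gamma$.

*Concentration.* We use the bounded differences inequality [10]. Suppose that a function of at most $L$ independent variables changes by at most two when one variable changes. Then each one-sided deviation of at least $x$ from its mean has probability at most $\exp(-x^2/(2L))$.

This applies to the number of shifted neighbors and to $\Lambda(b)$. It also applies to the matching number, if we order $X$ and group the potential edges by their larger endpoint. Each of the three properties can fail at a given vertex only through a deviation of at least $\xi\Gamma$. By (7) and $q\ge3$, the probability that any of them fails at that vertex is at most

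$$
p:=3\exp(-L/q^{33})\le3\exp(-L^{7/40}).
$$

This failure event depends only on codewords within distance two of the vertex. It is therefore mutually independent of all but at most $D=L^4$ of the other failure events. The Lovász local lemma [11] states that such events can all be avoided if $ep(D+1)\le1$. This condition holds because $L\ge3^{40}$. ∎

Fix shifts as in Lemma 12. The next lemma fills unused capacity using unshifted codewords only.

**Lemma 13.** *Let $b\notin\mathcal C$, and let $\gamma_i\in[0,1]$ be given for $i\in X\setminus X_{\sigma_0}$. Suppose that at most $4\phi L$ of these numbers are below one, and that*

$$
\sum_{\{g,\,g+\sigma_0\}}\big|\gamma(X_g)-\gamma(X_{g+\sigma_0})\big|\le|Y'| ,
$$

*where $\gamma(U)=\sum_{i\in U}\gamma_i$ and the sum runs over the pairs of classes. Then there are weights on unshifted codewords at distance two from $b$ whose load is $\gamma_i$ on each $i\in X\setminus X_{\sigma_0}$, one on $Y'$, and zero elsewhere.*

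*Proof.* By hypothesis, there are numbers $f_g\ge0$, for $g\in F^*\setminus\{\sigma_0\}$, that sum to $|Y'|$ and satisfy

$$
\gamma(X_g)-f_g=\gamma(X_{g+\sigma_0})-f_{g+\sigma_0}.
$$

For each $y\in Y'$ and each such $g$, at least $q\nu$ elements $l\in X_g$ make $b+e_y+e_l$ a codeword. At most $2\phi L$ of these codewords are shifted, since they are adjacent to $b+e_y$. Because $q\nu>6\phi L+q$, we can choose such an $l$ with $\gamma_l=1$ and with the codeword unshifted, using distinct $l$ for distinct $y$. Give this codeword weight $f_g/|Y'|$, and subtract that weight from $\gamma_l$. Every coordinate of $Y'$ now has load one.

Consider a pair of classes $X_g,X_{g+\sigma_0}$. Their remaining capacities have the same total $C\ge t-4\phi L-q\ge4\phi L$. Join $i\in X_g$ to $l\in X_{g+\sigma_0}$ if the codeword $b+e_i+e_l$ is unshifted. Each coordinate misses at most $2\phi L$ edges.

Let $U\subset X_g$ be nonempty, and let $V$ be its neighborhood. If $V=X_{g+\sigma_0}$, then $\gamma(V)=C\ge\gamma(U)$. Otherwise some coordinate is joined to no element of $U$. Then $|U|\le2\phi L$, and

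$$
\gamma(V)\ge C-2\phi L\ge2\phi L\ge\gamma(U).
$$

By the max-flow min-cut theorem, there are edge weights that use all remaining capacities exactly. ∎

*Proof of Theorem 11.* We construct, at every vertex $b$, a packing of size $K$ with $2K\ge L+t+q^{-10}/160$.

*Codewords.* If $b\in\mathcal C$, give its own point weight $L$. This is a packing of size $L$, which suffices.

For $b\notin\mathcal C$, let $L\beta_i$ be the number of codewords adjacent to $b$ that are shifted in direction $i$. Put $B=\sum_i\beta_i$, so that $B\le2\phi\le\xi$. If the adjacent codewords have weights at most one, their shifts add at most $\beta_i$ to the load on $i$.

*Non-deficient vertices.* Give weight one to each adjacent codeword, and apply Lemma 13 with all $\gamma_i=1$. Ignoring the shifts, every load is one and the size is $(L+N(b))/2$.

Now multiply the weight of each codeword $c$ by $1-\sum_{i:\,c_i\ne b_i}\beta_i$. This frees at least $\beta_i$ on each coordinate $i$, so the result is a packing for the shifted points. The size decreases by $B$. Hence $2K\ge L+t+1-4\phi$, which suffices.

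*Deficient vertices.* For $l\in X_{\sigma_0}$, give $b+e_l$ weight $1-\beta_l$. The loads on $X_{\sigma_0}$ are then at most one.

Take a matching of size $m=\lceil(1-2\xi)\Gamma\rceil\le\phi L$ in the gain graph, and give each corresponding codeword weight $1-B$. Such a codeword puts load $(1-B)(1-1/L)$ on its shift direction and load $1-B$ on the other endpoint. The two endpoints lie in paired classes.

For $i\in X\setminus X_{\sigma_0}$, let $\gamma_i$ be $1-\beta_i$ minus the load from the matching. Then $\gamma_i\in[0,1]$, and at most $2\phi L+2m\le4\phi L$ of these numbers are below one. The total imbalance between paired classes is at most $B+m/L\le1$. Since $Y'=Y$, Lemma 13 applies and completes a packing.

The weights supplied by Lemma 13 sum to half of their total load. With $B_0=\sum_{l\in X_{\sigma_0}}\beta_l$, the size of the packing therefore satisfies

$$
\begin{aligned}
2K&=2(t-B_0)+2(1-B)m+j+(q-1)t-(B-B_0)-(1-B)\Big(2-\frac1L\Big)m\\
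&=L+t+\frac{(1-B)m-\Lambda(b)}{L},
\end{aligned}
$$

where we used $B+B_0=\Lambda(b)/L$. By Lemma 12 and (7),

$$
(1-B)m-\Lambda(b)\ge(1-3\xi)\Gamma-(1-8\xi)\Gamma=5\xi\Gamma\ge\frac{L}{160q^{10}} .
$$

Lemma 3 now gives the bound on $\epsilon^*$, and Theorem 5 gives the value of $\epsilon_{\rm det}$. ∎

**Corollary 14.** *Fix $r\ge2$. As $L\to\infty$ with $L\bmod q\ge2$,*

$$
\epsilon_{\rm det}(L,L-r)-\epsilon^*(L,L-r)=\Theta(L^{-2}).
$$

*Proof.* By Theorems 5, 10 and 11, the difference $2/\epsilon^*-2/\epsilon_{\rm det}$ lies between $q^{-10}/160$ and $j/q$. Both errors have order $1/L$. ∎

### D. Classical–quantum gaps

For every $L\ge2$, there is an $(L,L-1)$-QRAC with worst-case error $\frac12\big(1-\sqrt{1-1/L}\big)$ [4, Thm. 25], [7]. No such QRAC has smaller error, even on average [8, Thm. 1]. Our converse bounds give comparisons with these codes that hold against all classical decoders.

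**Corollary 15.** *For $k=L-1$, the optimal classical worst-case error is exactly $2\big(1+\sqrt{1-1/L}\big)$ times the optimal quantum worst-case error. For each $2\le r\le7$ and all sufficiently large $L$, some $(L,L-r)$-QRAC has smaller worst-case error than every $(L,L-r)$-RAC.*

*Proof.* The first statement follows from Theorem 7. For the second, split the input into $r$ nearly equal blocks and save one qubit on each block. The error is $(r/4+o(1))/L$. Since $r/4<2(1-2^{-r})$ for $r\le7$, Theorem 10 gives the claim. ∎

## IV. Conclusion

Deterministic decoders are not always worst-case optimal. At fixed redundancy $r\ge2$ and large length, they are optimal when $L\equiv0\pmod{2^r-1}$, and strictly suboptimal for every residue other than $0$ and $1$. They are also optimal for all $(L,L-1)$-RACs and at the Hamming parameters with $r\ge3$.

We have not decided the residue $1$ for $r\ge2$. When $j>0$ and $L\ge800q^2$, our bounds locate $1/\epsilon^*$ within an interval of length less than $1/2$, but do not give its exact value. The thresholds $800q^2$ and $q^{40}$ have not been optimized, and the shifts in Lemma 12 are obtained probabilistically. Finding a small explicit counterexample remains open.
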